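# THE COMPLEXITY OF INFERRING A SMALLEST AUTOMATON FROM A NEARLY COMPLETE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of finding a smallest deterministic automaton consistent with a sample that labels all but $m$ of the $n$ strings up to some length. For prefix-closed samples, Angluin (1976) gave a polynomial time algorithm when $m=O(\log n)$, proved NP-hardness when $m\le n^\epsilon$, and left the range between open.

We settle this range under standard hypotheses. For prefix-closed samples the problem is W[1]-complete in the parameter $\lceil m/\log n\rceil$. Hence the logarithmic bound can be raised by a computable unbounded factor, keeping polynomial time, if and only if FPT = W[1]. Under the Exponential Time Hypothesis, allowing $b(n)$ missing strings gives time complexity $2^{\Theta(b(n))}$, for every well-behaved $b$ that is $\omega(\log n)$ and $O(n/\log n)$.

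We also examine the base of the exponential for binary outputs. Prefix-closed samples can be handled in time $2^{(1-\delta)m}n^{O(1)}$ for a small constant $\delta>0$. Under the Strong Exponential Time Hypothesis, arbitrary samples cannot. All results hold for Mealy machines and for deterministic acceptors.

# CHAPTER 1. Introductory

## 1.1 Introduction and Example

Suppose that an unknown machine has been tried on every input of length two, and that one symbol of the record has been lost:

| input | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| response | 00 | 01 | 10 | 1? |

If the lost symbol is 1, a one-state machine that copies its input explains the data. If it is 0, two states are needed. When nothing is lost, a smallest consistent machine can be found in polynomial time. So when $m$ symbols are lost we may try every way of restoring them and keep the best result. Our question is how far this search can be shortened.

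## 1.2 Definitions, Notation

Fix finite input and output alphabets $U$ and $V$, each containing 0 and 1. The null string is $\Lambda$, and $U^{\le h}$ is the set of strings of length at most $h$. Logarithms are to base 2 unless marked otherwise. Constants may depend on $U$ and $V$.

A *machine* is deterministic and fully specified. A Moore machine labels a string with the output of the state it reaches; for $V=\{0,1\}$ this is an ordinary acceptor. A Mealy machine labels a nonnull string with the output of its last transition. We fix either model. The proofs are the same for both.

**Definition:** A *tree of height $h$* has the *nodes* $U^{\le h}$ and a label from $V$ at each node, except that in the Mealy model the root $\Lambda$ has no label. *Level $j$* consists of the nodes of length $j$. In a *partial tree* some labels are missing, and their places are called *holes*. The *subtree* $t/u$ is the tree $z\mapsto t(uz)$ of height $h-|u|$. The node $u$ is *dirty* if $t/u$ has a hole, and *clean* otherwise. The *holes of $u$* are those of $t/u$.

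**Definition:** A *sample of depth $k\ge1$* is a partial tree $T$ of height $k$, given as a table. We write $n=|U^{\le k}|$, and $m$ for the number of holes. A partial tree is *prefix-closed* if every node that extends a hole is a hole. A *good-guess* for $T$ is a machine with the fewest states that agrees with all the labels of $T$. Its number of states is $\mathrm{opt}(T)$. The *decision problem* asks, given $T$ and an integer $\theta$, whether $\mathrm{opt}(T)\le\theta$.

**Definition:** A *forest* $F$ is a finite list of partial trees, its *members*. If $x$ assigns values to the holes, $F^x$ is the resulting *completion*, and $\mathrm{Sub}(F^x)$ is the set of all subtrees of its members. We write $s\sqsubseteq t$, and say that $s$ is a *truncation* of $t$ or that $t$ *extends* $s$, if $s$ results from $t$ by dropping zero or more bottom levels. The number of $\sqsubseteq$-maximal elements of $\mathrm{Sub}(F^x)$ is $\mu(F^x)$.

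**Definition:** A *budget* is a nondecreasing function $b:\mathbb N\to\mathbb N$, computable in time polynomial in $n$, with $b(2n)=O(b(n))$.

**Conventions:** We assume the basic notions of parameterized complexity, including the W[1]-completeness of CLIQUE [Downey and Fellows (1995)]. The Exponential Time Hypothesis (ETH) says that for some $\gamma>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\gamma N})$. The strong hypothesis (SETH) says that for every $\gamma<1$ there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{\gamma N})$ [Impagliazzo and Paturi (2001)]. All algorithms are deterministic.

## 1.3 The Complexity of Finding Good-Guesses

Gold (1978) proved the general problem NP-hard, while Trakhtenbrot and Barzdin (1973) gave a polynomial time method for samples without holes. Angluin (1976, Theorems 3 and 4; see also 1978) considered prefix-closed samples of Mealy machines. She observed that $O(\log n)$ holes can be handled in polynomial time, proved that $n^\epsilon$ holes make the problem NP-hard for each $\epsilon>0$, and posed the gap as an open problem. Her reduction uses $O(N^4)$ holes for a formula of size $N$. With heavier padding it therefore excludes polynomial time, under ETH, for $\omega(\log^4 n)$ holes.

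Later work has mostly concerned other questions. Pitt and Warmuth (1993) and Chalermsook, Laekhanukit and Nanongkai (2014) proved inapproximability. Kristensen and Miltersen (2006) did so for decision diagrams given by partial truth tables. Fernau, Heggernes and Villanger (2015) began a parameterized analysis. Vázquez de Parga, García and López (2016) and Zhang (2020) found other completeness conditions that permit polynomial time. Dumitru, Yoshinaka and Shinohara (2026) proved hardness for the prefixes of a single string. Lingg, de Oliveira Oliveira and Wolf (2024) showed that reductions for Mealy machines need not carry over to acceptors, which is why we treat both models. We know of no earlier tight result inside Angluin's gap.

We shall prove the following.

**Theorem 1:** For prefix-closed samples, the decision problem is W[1]-complete in the parameter $d=\lceil m/\log n\rceil$.

**Corollary 1.1:** FPT = W[1] if and only if, for some computable nondecreasing unbounded function $g$, good-guesses can be found in polynomial time for all prefix-closed samples with $m\le g(n)\log n$.

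**Theorem 2:** Let $b$ be a budget with $b(n)=\omega(\log n)$ and $b(n)=O(n/\log n)$. For prefix-closed samples with $m\le b(n)$, the decision problem can be solved in time $2^{O(b(n))}$. Under ETH it cannot be solved in time $2^{o(b(n))}$.

**Corollary 2.1:** Assume ETH. If in addition $b(n)=n^{o(1)}$, this problem is neither in P nor NP-hard.

For example, under ETH the complexity with $\log^2 n$ holes is $n^{\Theta(\log n)}$. The last two theorems concern the base of the exponential.

**Theorem 3:** A good-guess for a prefix-closed sample can be found in time $|V|^{(1-\delta)m}n^{O(1)}$, where $\delta=10^{-6}$.

**Theorem 4:** Let $V=\{0,1\}$ and assume SETH. For all $\delta>0$ and $c>0$ there is a $d$ such that no algorithm solves the decision problem in time $O(2^{(1-\delta)m}n^c)$ for all samples, prefix-closed or not, with $m\le d\log n$.

Chapter 2 contains the algorithms and Chapter 3 the reductions.

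# CHAPTER 2. Finding a Good-Guess When Few Strings Are Missing

## 2.1 Counting Subtrees

The first lemma restates the result of Trakhtenbrot and Barzdin, proved in Angluin (1976, Theorem 2). It is also familiar from cover automata [Câmpeanu, Sântean and Yu (2001)].

**Lemma 1:** $\mathrm{opt}(T)=\min_x\mu(T^x)$. Given $x$, a machine with $\mu(T^x)$ states that agrees with $T^x$ can be built in polynomial time.

**Proof:** A machine agreeing with $T$ agrees with some completion, so we may assume that $T$ has no holes. Two distinct maximal subtrees $T/u$ and $T/v$ differ at a position common to both. Hence $u$ and $v$ lead to different states in any machine agreeing with $T$.

Conversely, take the maximal subtrees as states, with start-state $T$. From state $t$ on input $a$, go to any maximal subtree extending $t/a$; if $t$ has height 0, go anywhere. The output is $t(\Lambda)$ in the Moore model and $t(a)$ in the Mealy model. By induction on $|u|\le k$, the state reached on $u$ extends $T/u$. So the machine agrees with $T$. □

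Trying every $x$ takes time $|V|^mn^{O(1)}$, which gives the upper bound in Theorem 2.

Let $T_j$ be $T$ with its last $j$ levels dropped, and define the forests
$$F_0=(T_0,T_1,\dots,T_k),\qquad F_1=(T_1,\dots,T_k).$$
A completion $x$ of $T$ induces completions of both.

**Lemma 2:** $\mu(T^x)=|\mathrm{Sub}(F_0^x)|-|\mathrm{Sub}(F_1^x)|$. If $T$ is prefix-closed, then $T_j$ has at most $m/2^j$ holes, so each of the two forests has at most $2m$.

**Proof:** $\mathrm{Sub}(F_0^x)$ consists of all truncations of subtrees of $T^x$, and $\mathrm{Sub}(F_1^x)$ of all proper truncations. Their difference is the set of maximal subtrees. If $T$ is prefix-closed, then $(w,z)\mapsto wz$ maps pairs consisting of a hole $w$ of $T_j$ and a string $z\in U^j$ injectively to holes of $T$. □

In this chapter holes are numbered in preorder, member by member. The holes of any node then form an interval.

## 2.2 A Faster Search for Prefix-Closed Samples

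**Proof of Theorem 3:** Try all values for the holes above the last level. By Lemma 2 there remain $M\ge m/2$ holes, all on the last level, and from now on "hole" refers to these. The set $A=\mathrm{Sub}(F_1^x)$ is now fixed, and it is closed under taking subtrees. By Lemma 2 we must minimize
$$\mathrm{cost}(x)=|A\cup\mathrm{Sub}(T^x)|.$$
It suffices to do this in time $|V|^{(1-2\delta)M}n^{O(1)}$.

The idea is to guess the values outside a set $R$ of holes and to fill in $R$ greedily.

**Algorithm G:** The input is a set $R$ of holes, together with values for all the other holes.

1. Insert these values. Let $B$ consist of $A$ and the subtrees at the nodes that have no hole in $R$.
2. Call a node *free* if its partial subtree has a completion in $B$.
3. Complete each topmost free node to a tree in $B$. Fill any remaining holes arbitrarily.

The set $B$ is closed under subtrees, so children of free nodes are free, and every free node ends with its subtree in $B$. If $f$ nodes are not free, the output has cost at most $|B|+f$.

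Fix an optimal $x$. A tree is *repeated* if it occurs at two different nodes of $T^x$. It is *principal* if it is repeated and is not a proper subtree of a repeated tree. For each principal tree $c$ choose two occurrences, and let $I_c$ and $J_c$ be their sets of holes, with $|I_c|\le|J_c|$. No chosen occurrence lies inside another, so all these intervals are disjoint. Call $R$ *safe* if, for every $c$, it is disjoint from $I_c$ or from $J_c$.

**Claim:** If $R$ is safe and the values outside $R$ are those of $x$, then Algorithm G returns an optimal completion.

Indeed, $B$ contains every principal tree, and therefore every repeated tree. The subtrees of $T^x$ at the $f$ non-free nodes lie outside $B$, so they are pairwise distinct. Since $B\subseteq A\cup\mathrm{Sub}(T^x)$, we get $\mathrm{cost}(x)\ge|B|+f$. This proves the claim.

We now give two lists of sets, one of which contains a safe set. We run Algorithm G on every listed $R$ with all $|V|^{M-|R|}$ assignments, and keep the best result. We use the bound $\sum_{i\le\alpha r}\binom ri\le2^{H(\alpha)r}$ for $\alpha\le1/2$, where $H$ is the binary entropy. Call $c$ *large* if $|I_c|\ge128$ and *small* otherwise, and let $\varphi=\sum_{c\text{ large}}|I_c|$.

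*Case 1: $\varphi\ge M/8$.* The union of the $J_c$ over large $c$ is safe. It has at least $M/8$ elements and is a union of at most $M/256$ intervals. List all sets with these two properties. Each is determined by at most $M/128$ of the $M+1$ possible endpoints, and $H(1/128)<0.07$. So the number of runs is
$$O(2^{0.07M}|V|^{7M/8})=O(|V|^{0.95M}).$$

*Case 2: $\varphi<M/8$.* Let $\rho=2^{-11}$. Choose a set $R_0$ containing each hole with probability $\rho$, pairwise independently. Affine maps over a field of characteristic 2 give such a distribution on a sample space of size $O(M^2)$. Let $\Delta$ consist of the elements of $R_0$ that lie in $I_c$ for a large $c$, or in $J_c$ for a small $c$ such that $R_0$ meets $I_c$. Then $R_0\setminus\Delta$ is safe, and
$$\mathbb E|\Delta|\le\rho\varphi+\rho^2\sum_{c\text{ small}}|I_c||J_c|\le\rho M/8+128\rho^2M=3\rho M/16.$$
Thus $\mathbb E(|R_0|/5-|\Delta|)\ge\rho M/80$. Some $R_0$ therefore has $|\Delta|\le|R_0|/5$ and $|R_0|\ge\rho M/16=2^{-15}M$.

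For every $R_0$ in the sample space with $r=|R_0|\ge2^{-15}M$, list all sets obtained by deleting at most $r/5$ elements. Since $H(1/5)<0.73$, the number of runs for each $R_0$ is at most
$$2^{0.73r}|V|^{M-4r/5}\le|V|^{M-0.07r}\le|V|^{(1-2\delta)M}.$$
Lemma 1 turns the best completion into a good-guess. □

## 2.3 Membership in W[1]

A *word* is a string of $O(\log n)$ bits, where the constant does not depend on $d$. A *program* guesses some words and then takes *steps*. Each step computes a word from at most three earlier words, by a function that may depend on the input and is computable in polynomial time. The program accepts if its last word is 1. This is a simple form of the machine model of Chen, Flum and Grohe (2005).

It suffices to construct in polynomial time a program, with a number of guesses and steps bounded by a computable function of $d$, that can accept exactly when $\mathrm{opt}(T)\le\theta$. To see this, regard each step, and the acceptance condition, as a constraint on at most four words. Form a graph with one class of vertices for each constraint, consisting of its polynomially many satisfying tuples. Join tuples in different classes when they agree on shared words. The program can accept if and only if some clique meets every class. This is a parameterized reduction to CLIQUE.

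Let $T$ be prefix-closed, and let $F$ be $F_0$ or $F_1$. By Lemma 2 we can cut the holes of $F$ into $D\le2d$ consecutive *groups* $G_1,\dots,G_D$ of size at most $\lceil\log n\rceil$. The program guesses a word $x_i$ giving the values on $G_i$. It does this for both forests, and checks in $O(d^2)$ steps that all copies of each hole of $T$ receive the same value. By Lemmas 1 and 2, it remains to prove the following.

**Lemma 3:** Given $x_1,\dots,x_D$, a program can determine $|\mathrm{Sub}(F^x)|$ with $O(D)$ further guesses and $O(D^4)$ steps. (Some choice of guesses passes its checks, and every such choice gives the correct value.)

**Proof:** A dirty node is *light* if its holes lie in one group, and *heavy* otherwise. Order the nodes of $F$ by class, first clean, then light, then heavy, and by preorder within each class. A dirty node is *old* if some earlier node, a *witness*, has the same completed subtree. Then $|\mathrm{Sub}(F^x)|$ is the number of distinct clean subtrees plus the number of dirty nodes that are not old. So we need only count the old nodes.

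*If $u$ is old and its child $ua$ is in the same class, then $ua$ is old.* Let $v$ be a witness for $u$. The nodes $va$ and $ua$ have the same completed subtree. The class of $va$ is no later than that of $v$, which is no later than that of $u$. If $va$ and $ua$ are in the same class, then so are $v$ and $u$. In that case $v$ precedes $u$ in preorder and, having the same height, is not its ancestor. So $va$ precedes $ua$ in all cases.

*Light nodes.* For each hole $p$, the light nodes whose first hole is $p$ form a vertical path $P_p$, possibly empty. Number its nodes $1,2,\dots$ from the bottom. Its old nodes are those numbered $1,\dots,\lambda_p$, for some $\lambda_p\ge0$.

Let $\lambda_{p,j}$ be the largest number of a node of $P_p$ that has a clean witness, or a light witness with holes in $G_j$. Let it be 0 if there is no such node. Then $\lambda_p=\max_j\lambda_{p,j}$. For $p\in G_i$, the number $\lambda_{p,j}$ is determined by $x_i$ and $x_j$.

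A subset of a group fits in a word. So for each $i,j,j'$, one step computes
$$\{p\in G_i:(\lambda_{p,j},j)\ge(\lambda_{p,j'},j')\text{ lexicographically}\}.$$
Let $W_{ij}$ be the intersection of these sets over $j'$. For fixed $i$ the sets $W_{ij}$ partition $G_i$, and $\lambda_p=\lambda_{p,j}$ on $W_{ij}$. One step computes $\sum_{p\in W_{ij}}\lambda_{p,j}$ from $W_{ij},x_i,x_j$. Adding these sums counts the old light nodes, in $O(D^3)$ steps altogether.

*Heavy nodes.* A heavy node whose first hole is in $G_i$ has among its holes the last hole of $G_i$. For each $i$ these nodes therefore form a vertical path, and its old nodes form a bottom segment. Guess the length of this segment, and check the guess by testing the at most two nodes adjacent to its upper end. It remains to test in $O(D^3)$ steps whether a node $u$, given as a word, is old.

To look for a clean witness, compute $c_0,\dots,c_D$. Here $c_i$ is a clean node of the same height as $u$ whose subtree agrees with the given labels of $F/u$, and with $x$ on the holes of $u$ in $G_1\cup\dots\cup G_i$. If there is no such node, $c_i=\bot$. One step obtains $c_i$ from $u,c_{i-1},x_i$, because $c_{i-1}$ records the values needed from the earlier groups. There is a clean witness exactly when $c_D\ne\bot$.

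To look for a dirty witness, note that a dirty node of a given height is identified by its first hole. For each $g,i,j$, one step computes from $u,x_i,x_j$ the set of $p\in G_g$ such that:

1. $p$ is the first hole of a node $v$ that is earlier than $u$ and has the same height;
2. $F^x/u$ and $F^x/v$ agree at each position where neither $F/u$ nor $F/v$ has a hole outside $G_i\cup G_j$.

Any one position involves at most two holes. So there is a dirty witness exactly when, for some $g$, the intersection of these sets over all $i,j$ is nonempty. □

This proves the membership half of Theorem 1.

# CHAPTER 3. Nearly Complete Samples Which Are Hard

## 3.1 Assembling a Forest into a Sample

Our reductions are most easily described as forests. This section shows how to place a forest inside one sample, of any sufficiently large depth, without adding holes. The freedom to increase the depth serves the same purpose as Angluin's padding.

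**Definition:** A *pattern of depth $\ell$* is a nonzero function $\pi:U^\ell\to\{0,1\}$ that vanishes on strings not ending in 0. There are $2^{|U|^{\ell-1}}-1$ of them. To *place $\pi$ at $u$* is to give $uz$ the label $\pi(z)$ for each $z\in U^\ell$.

**Lemma 4:** Let $F=(t_1,\dots,t_s)$ be a forest with heights $h_i$ between $\ell+1$ and $h$, where $\ell\ge1$ and there are at least $s$ patterns of depth $\ell$. Suppose that:

(a) in each member, all holes have length at least 2, and every node that ends in 1 and is not on the last level has label 0;

(b) if a subtree of a member has a hole on its level 0 or 1, then each completion of that subtree is a subtree of a member without holes.

Then for every $k\ge h+\lceil\log_{|U|}s\rceil+1$ we can construct, in time polynomial in $n$, a sample $T$ of depth $k$ and an integer $c$ such that the holes of $T$ are those of $F$, and
$$\mu(T^x)=c+\mu(F^x)\quad\text{for every }x.$$
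If the members of $F$ are prefix-closed, so is $T$. The least allowed $k$ gives $n=O(s|U|^h)$.

**Proof:** Let $r=\lceil\log_{|U|}s\rceil$. Choose distinct $e_1,\dots,e_s\in U^r$ and distinct patterns $\pi_1,\dots,\pi_s$. Put $v_i=e_i0^{k-h_i-r-1}$, and copy $t_i$ to the node $v_i0$, so that its last level is level $k$. Nodes with some $v_i0$ as a prefix are *content* nodes. The others are *frame* nodes.

A frame node gets label 1 if it ends in 1, or if it is $v_i1z$ with $\pi_i(z)=1$. All labels not yet defined, other than the holes of the $t_i$, are 0. We divide the maximal subtrees into three kinds.

*Height at most 1.* In either $F^x$ or $T^x$, consider a node with a hole on level 0 or 1 of its subtree. By (a) it is a content node, and by (b) its completed subtree also occurs at a clean node. Hence, for $j\le1$, neither the set of subtrees of height $j$ nor the set of height-$j$ truncations of taller subtrees depends on $x$. The number of maximal subtrees of height at most 1 is thus independent of $x$, in both $F^x$ and $T^x$.

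*Content subtrees of height at least 2.* If $T/u$ has height at least 2, then $u1$ has label 1 when $u$ is a frame node, and label 0 when $u$ is a content node. So frame and content subtrees of such heights are incomparable. The maximal content subtrees of height at least 2 are therefore the maximal subtrees of $F^x$ of height at least 2.

*Frame subtrees of height at least 2.* It suffices to show, for frame nodes $u\ne v$, that the comparability of $T^x/u$ and $T^x/v$ does not depend on $x$. This is clear if neither has a hole at a position common to both. Otherwise, say that $T/u$ has such a hole, belonging to $t_i$. Then $v_i=uy$ for some $y$, and by (a) both subtrees have height at least $|y|+3$.

Suppose that they were comparable for some $x$. Then $vy1$ has label 1 and $vy01$ has label 0. So $vy$ is a frame node and $vy0$ is a content node, which means that $vy=v_j$ for some $j\ne i$. But then both subtrees have height greater than $|y|+1+\ell$, and they differ at a position $y1z$, because $\pi_i\ne\pi_j$. So they are never comparable.

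Thus $\mu(T^x)-\mu(F^x)$ is constant, and we compute it from any one completion. □

In the next two sections, $K$ is the set of subtrees at the clean nodes of the forest under discussion, and $\mu(K)$ is its number of maximal elements. Neither depends on $x$. A maximal element of $K$ stays maximal in $\mathrm{Sub}(F^x)$ unless it is a proper truncation of a subtree outside $K$.

## 3.2 Encoding a Constraint Problem in a Prefix-Closed Sample

**Definition:** A *constraint problem* has variables $1,\dots,N$ ranging over $\{0,1\}^\beta$, a set $E$ of ordered pairs of distinct variables, and a nonempty relation $R_{ij}\subseteq\{0,1\}^\beta\times\{0,1\}^\beta$ for each $(i,j)\in E$. Every variable occurs in some pair. The problem is *satisfiable* if some assignment obeys all the relations.

**Lemma 5:** For a constraint problem there is a bound $n_0=2^{O(\beta)}|E|\log(2|E|)$ with the following property. For every depth $k$ with $n\ge n_0$ we can construct, in time polynomial in $n$, a prefix-closed sample $T$ of depth $k$ with
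$$m=2(|U|+1)\beta|E|$$
holes, and an integer $\theta$, such that $\mathrm{opt}(T)\le\theta$ if and only if the problem is satisfiable.

**Proof:** Each constraint will have its own copies of its two variables. A state is saved when the constraint is obeyed, and a state is lost when two copies of a variable differ.

The forest will have $s=2^{O(\beta)}|E|$ members, a number independent of $\ell$. Take the least $\ell\ge1$ such that $|U|^{\ell-1}\ge\beta$ and there are at least $s$ patterns of depth $\ell$. Then $|U|^\ell=O(\beta+\log s)$. Choose distinct strings $p_1,\dots,p_\beta\in U^{\ell-1}0$ and distinct patterns $\tau_1,\dots,\tau_N$. Define three kinds of partial tree, with label 0 wherever nothing else is said:

- $Z$ has height $\ell+1$, with holes at $p_r$ and $p_ra$ for all $r\le\beta$ and $a\in U$.
- $X_i$ has height $\ell+2$, with a copy of $Z$ at node 0 and the pattern $\tau_i$ placed at node 1.
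- $Y_{ij}$ has height $\ell+3$, with a copy of $X_i$ at node 0 and a copy of $X_j$ at node 1.

For $\alpha\in V^\beta$, obtain $X_i[\alpha]$ from $X_i$ by filling each hole $0p_r$ with $\alpha_r$ and dropping the last level. Obtain $Y_{ij}[\alpha,\alpha']$ from $Y_{ij}$ in the same way, using $\alpha$ for $X_i$ and $\alpha'$ for $X_j$. The members of $F$ are:

1. $Y_{ij}$, for each $(i,j)\in E$;
2. the *tables* $Y_{ij}[\alpha,\alpha']$, for $(i,j)\in E$ and $(\alpha,\alpha')\in R_{ij}$;
3. the *blockers*: for each $i$ and each $\alpha\in V^\beta$, the tree of height $\ell+2$ that extends $X_i[\alpha]$ and has only 1's on its last level;
4. all completions of $Z$.

The members are prefix-closed, and the number of holes is as stated. Condition (a) of Lemma 4 holds by construction, and condition (b) by item 4.

Fix $x$. Let $\nu(x)$ be the number of distinct completed copies of the trees $X_i$. Let $\sigma(x)$ be the number of $(i,j)\in E$ for which the completed $Y_{ij}$ extends some $Y_{ij}[\alpha,\alpha']$ with $(\alpha,\alpha')\in R_{ij}$.

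**Claim:** $\mu(F^x)=\mu(K)+|E|+\nu(x)-\sigma(x)$.

By item 4, only the completed $Y_{ij}$ and the completed copies of the $X_i$ can lie outside $K$. The former are distinct, because of their patterns, and have the greatest height. They contribute $|E|$ maximal subtrees.

A completed $X_i$ has a 1 on level $\ell+1$ and a 0 at $1^{\ell+2}$. Every subtree of height at least $\ell+2$ that is not such a copy is a blocker or is zero on level $\ell+1$. So the completed copies are maximal and lie outside $K$. They contribute $\nu(x)$.

We now find the maximal elements of $K$ that are lost. A proper truncation of a completed $X_i$ is properly extended by a blocker, so it is not maximal in $K$. A truncation of a completed $Y_{ij}$ to height at most $\ell+1$ is all zero, and is properly extended by any table.

The remaining proper truncation of a completed $Y_{ij}$ is a tree $Y_{ij}[\alpha,\alpha']$ of height $\ell+2$. The trees of that height in $K$ are tables, blockers, and possibly the zero tree, and $K$ has no taller tree. So this truncation is in $K$ exactly when $(\alpha,\alpha')\in R_{ij}$, and it is then maximal in $K$. Different pairs $(i,j)$ give different tables. Exactly $\sigma(x)$ elements are lost, which proves the claim.

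Now $\sigma(x)\le|E|$. Also $\nu(x)\ge N$, with equality exactly when, for each $i$, all copies of $X_i$ are completed alike. Hence $\mu(F^x)\le\mu(K)+N$ implies that $x$ describes a satisfying assignment. Conversely, given a satisfying assignment, fill each copy of $X_i$ with the value of variable $i$, using 0 on the last level. This attains $\mu(K)+N$.

Apply Lemmas 4 and 1, with $\theta=c+\mu(K)+N$. The least allowed depth gives $n=O(s|U|^\ell)=2^{O(\beta)}|E|\log(2|E|)$. □

**Proof of Theorem 1:** Membership was shown in Section 2.3. For hardness, take a graph with at least one edge and an integer $\kappa\ge2$. Name the vertices by strings of length $\beta$, the ceiling of the logarithm of their number. Use $\kappa$ variables, and for each $i<j$ let $R_{ij}$ be the adjacency relation. This constraint problem is satisfiable exactly when the graph has a $\kappa$-clique.

Apply Lemma 5 with the least depth for which $n\ge\max(n_0,2^\beta)$. Then $n$ is polynomial in the size of the instance, and $d\le(|U|+1)\kappa^2$. □

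**Proof of Corollary 1.1:** Suppose that $g$ exists. In the reduction just given, increase the depth until also $g(n)\ge(|U|+1)\kappa^2$. Then $m\le g(n)\log n$, and $n$ is at most a polynomial plus a computable function of $\kappa$. So CLIQUE is in FPT.

Conversely, if FPT = W[1], Theorem 1 gives a decision algorithm running in time $f(d)n^{O(1)}$, with $f$ computable and strictly increasing. Let $g(n)$ be the largest $d$ with $f(d)\le n$, or 0 if there is none. The algorithm takes polynomial time when $m\le g(n)\log n$. To find a good-guess, compute $\mathrm{opt}(T)$ and then fill the holes in order of length, each with a value that preserves the optimum. The sample stays prefix-closed throughout. Finish with Lemma 1. □

**Proof of Theorem 2:** Only the lower bound remains. Under ETH, 3-colorability of graphs with $e$ edges cannot be decided in time $2^{o(e)}$ [Impagliazzo, Paturi and Zane (2001)]. After isolated vertices are removed, this is a constraint problem with $\beta=2$ and $|E|=e$. In Lemma 5 we have $m=\Theta(e)$ and $n_0=O(e\log e)$.

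Choose the least depth for which $b(n)\ge Cm$, where $C\ge1$ is a constant. Since $b(n)=O(n/\log n)$, a sufficiently large $C$ ensures $n\ge n_0$. Consecutive depths change $n$ by a bounded factor, so minimality and $b(2n)=O(b(n))$ give $b(n)=O(e)$. Since $\log n=o(b(n))$, the sample is built in time $2^{o(e)}$. An algorithm running in time $2^{o(b(n))}$ would now decide 3-colorability in time $2^{o(e)}$. □

**Proof of Corollary 2.1:** Polynomial time is $2^{o(b(n))}$, and so is excluded by Theorem 2. The problem can be solved in time $2^{n^{o(1)}}$. If it were NP-hard, then 3-SAT could be solved in time $2^{N^{o(1)}}$, contrary to ETH. □

## 3.3 Samples Which Are Not Prefix-Closed

Let $V=\{0,1\}$. To prove Theorem 4 we can afford only one hole for each variable. We first put the formula into a convenient form. Fixing the number of 1's in small blocks, in order to remove negations, follows the approach of Cygan et al. (2016).

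**Definition:** A formula in conjunctive normal form is *$L$-colored* if each clause is nonempty and has only positive or only negative literals, and the clauses have colors in $\{0,\dots,L-1\}$ such that clauses sharing a variable differ in color.

**Lemma 6:** For all $w$ and $\eta>0$ there is an $L$ with the following property. In time $2^{\eta N}N^{O(1)}$, a $w$-CNF formula on $N$ variables can be turned into $O(2^{\eta N})$ $L$-colored formulas on $N$ variables, at least one of which is satisfiable if and only if the original is.

**Proof:** We use the Sparsification Lemma [Impagliazzo, Paturi and Zane (2001)]. It states that for all $w$ and $\eta'>0$ there is a $C$ such that, in time $2^{\eta'N}N^{O(1)}$, a $w$-CNF formula can be written as a disjunction of at most $2^{\eta'N}$ $w$-CNF formulas on the same variables, each with at most $CN$ clauses.

Take $\eta'=\eta/3$. In each resulting formula, branch on the values of the at most $\eta'N$ variables that occur more than $wC/\eta'$ times, and simplify. Every variable now occurs a bounded number of times.

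Divide the variables into $\lceil N/p\rceil$ blocks of size at most $p$, where $p$ is a constant with $\log(p+1)/p\le\eta'$. Branch on the number of 1's in each block. That a block of size $p'$ has exactly $r$ ones is expressed by negative clauses on all its subsets of size $r+1$, and positive clauses on all its subsets of size $p'-r+1$.

Given this condition, a literal $\bar y$ holds exactly when at least $r$ of the other variables in its block are 1. So each original clause is equivalent to a monotone function of the variables in at most $w$ blocks. Replace it by a conjunction of at most $2^{wp}$ positive clauses on those variables. Discard any formula with an empty clause. Clause widths and occurrence numbers remain bounded independently of $N$, so greedy coloring needs a bounded number $L$ of colors. □

**Lemma 7:** Fix $L$. Given an $L$-colored formula on $N$ variables, and any depth for which $n$ exceeds a certain polynomial in $N$, we can construct a sample $T$ of that depth with $N$ holes, and an integer $\theta$, such that $\mathrm{opt}(T)\le\theta$ if and only if the formula is satisfiable. The time is $n^{c_0}N^{O(1)}$, where $c_0$ does not depend on $L$.

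**Proof:** There are at most $LN$ clauses. Take the least $\ell\ge L+2$ for which there are at least $(L+1)N+2$ patterns of depth $\ell$. Give distinct patterns $\tau_y$ and $\tau_C$ to the variables $y$ and the clauses $C$. Let $\alpha_C$ be 1 if $C$ is positive and 0 if it is negative, and put $h=L+1+\ell$. The members of $F$ are as follows, with label 0 wherever nothing else is said:

1. For each variable $y$, a partial tree $X_y$ of height $h$, with one hole, at $0^{L+2}$. The pattern $\tau_y$ is placed at $0^L1$. For each clause $C$ containing $y$, the pattern $\tau_C$ is placed at $0^i1$, where $i$ is the color of $C$.
2. For each clause $C$, of color $i$, a tree $Y_C$ of height $\ell+1$, with $\tau_C$ placed at node 1 and the label $\alpha_C$ at $0^{L+2-i}$.
3. Two *bare* trees of height $h$, with labels 0 and 1 respectively at $0^{L+2}$.

Condition (a) of Lemma 4 holds by construction. The completions of $X_y/0^{L+1}$ and $X_y/0^{L+2}$ are subtrees of the bare trees, so (b) holds as well.

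Fix $x$, which we also regard as a truth assignment. Only the completed trees $X_{y,i}=X_y^x/0^i$, for $0\le i\le L$, can lie outside $K$. We use the following fact repeatedly.

(*) In each completed member, every node with label 1 has the form $0^j$, or the form $0^j1z$ with $|z|=\ell$.

Suppose that the subtree at a node $v$ of some member extends $X_{y,i}$. Then that member has $\tau_y$ placed at $v0^{L-i}1$. By (*), $v0^{L-i}$ is a string of 0's. Since the patterns are distinct, the member is $X_y$ and $v=0^i$. So the $N(L+1)$ trees $X_{y,i}$ are distinct, maximal, and outside $K$.

Call a tree *marked* if it has label 1 at some node $0^j1z$ with $|z|=\ell$. By (*), a marked subtree is rooted at a string of 0's. In $X_y$ every such root is dirty, and in $Y_C$ it must be $\Lambda$. So the marked trees in $K$ are exactly the $Y_C$. They are distinct and of equal height, and any extension of a marked tree is marked, so they are maximal in $K$.

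An unmarked proper truncation of $X_{y,i}$ is properly extended by the subtree at $0^i$ of a bare tree, so it is not maximal in $K$. The maximal elements of $K$ that are lost are therefore just those $Y_C$ that are proper truncations of some $X_{y,i}$.

The truncation of $X_{y,i}$ to height $\ell+1$ has the value $x_y$ at $0^{L+2-i}$. At node 1 it has the pattern placed at $0^i1$ in $X_y$, if there is one. Patterns placed lower down are cut off, and all its other labels are 0. It equals $Y_C$ exactly when $C$ has color $i$, $C$ contains $y$, and $x_y=\alpha_C$. In that case $i<L$, so the truncation is proper. Hence
$$\mu(F^x)=\mu(K)+N(L+1)-(\text{number of clauses satisfied by }x).$$
Lemmas 4 and 1 complete the proof. □

**Proof of Theorem 4:** We may assume $\delta<1$. Choose an integer $d\ge4\max(c,c_0)/\delta$, and suppose that there is an algorithm as in the statement for this $d$.

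Given a $w$-CNF formula on $N$ variables, apply Lemma 6 with $\eta=\delta/4$. To each resulting formula apply Lemma 7, using the least allowed depth with $n\ge2^{N/d}$. Then $m=N\le d\log n$, and $n=O(2^{N/d})$ for fixed $w$. Building all the samples and running the algorithm on them takes time
$$2^{\delta N/4}\cdot2^{(1-\delta)N}\cdot2^{\delta N/4}\cdot N^{O(1)}=2^{(1-\delta/2)N}N^{O(1)}.$$
The coefficient $1-\delta/2$ does not depend on $w$, which contradicts SETH. □

# CHAPTER 4. Summary

For prefix-closed samples, polynomial time extends beyond $O(\log n)$ missing strings, by a computable unbounded factor, exactly if FPT = W[1]. Under ETH, the time needed is exponential in the budget of missing strings for every budget that is $\omega(\log n)$ and $O(n/\log n)$. With binary outputs, the base of this exponential is less than 2 for prefix-closed samples, and under SETH it is exactly 2 for arbitrary samples.

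Three questions remain. We have not determined the best base for prefix-closed samples, and we made no attempt to optimize the constant in Theorem 3. We have not determined the best base for arbitrary samples when $|V|>2$. Finally, the problem for arbitrary samples is W[1]-hard by Theorem 1, but we do not know whether it belongs to W[1], since the bound in Lemma 2 uses prefix-closure.
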